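\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Equaldef}{\overset{\mathrm{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}

\title{Learning a Strictly Risk-Dominant Stag Hunt Equilibrium with Fixed Rationality: Large Optimal Networks Are Near-Regular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who play stag hunt games with their neighbors and follow Log-Linear Learning (LLL) spend only a fraction of the time at the risk-dominant equilibrium. We ask which simple graphs with $N$ vertices and $M$ edges maximize this fraction. Fix any rationality $\beta>0$ and any task difficulty $\theta\in[0,1]\setminus\{1/2\}$. We prove that, once $N$ exceeds a threshold depending only on $\beta$ and $\theta$, the degrees of every maximizer differ by at most one, for every $M$. At fixed rationality, this design principle previously rested on a Gaussian approximation. For a fixed integer average degree $K\ge2$, we also determine the optimal probability up to a factor $1+o(1)$ and show that the maximizers are $K$-regular with girth tending to infinity, whether or not connectedness is imposed. Finally, for $\theta$ close to $1/2$, we exhibit arbitrarily large irregular networks that outperform all regular ones when $\beta$ is of order $1/N$. Thus the threshold must in general depend on $\beta$, and a question of Wang, Akyol and Vasconcelos has a negative answer.
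\end{abstract}

\section{Introduction}

A team of robots, or a group of people, may need to agree on whether to attempt a task that pays off only when others join in. The stag hunt game on a graph is a basic model of this situation. When the agents occasionally err, agreement is repeatedly lost and regained, and the long-run probability of agreement depends on the graph. A designer with a limited number of links must decide where to put them.

Wang, Akyol and Vasconcelos \cite{WAV} posed this problem for Log-Linear Learning (LLL) and proposed that the links should be spread as evenly as possible. They established this for a given network size and sufficiently small rationality $\beta$, by a Taylor expansion that distinguishes degree sequences when the task difficulty $\theta$ is not $1/2$ \cite[Thm.~6]{WAV}. For general $\beta$ they showed that regular graphs maximize a lower bound on the objective \cite[Thm.~7]{WAV}, and asked whether regular graphs are exactly optimal for all $\beta$.

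Their main theorem \cite[Thm.~8]{WAV} asserts optimality for large networks under two conditions on the degrees. Its argument replaces the moment generating function of the potential by that of a Gaussian. A central limit theorem does not justify this step: with $M$ edges and $\theta\in[0,1]$, the logarithm of the former is at most $3\beta M/4$, while that of the latter is at least $\beta^2M/32$. In this paper we work with the exact objective. We prove that at fixed rationality all large optimal networks are near-regular when $\theta\in[0,1]\setminus\{1/2\}$, and we show that the principle can fail when the rationality varies with the size.

\subsection{Related Literature}

\subsubsection{Log-Linear Learning and Network Design}
The Gibbs form of the stationary law of LLL goes back to Blume \cite{Blume}; see also \cite{MS}. The closest work to ours is \cite{WAV}. A sequel \cite{WPV} treats agents of two rationality levels, with a different objective and in a graphon limit. Hong's question on graphs of least spectral radius \cite{Hong} has a similar form, and its fractional version is solved in \cite{BEH}.

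\subsubsection{Ferromagnetic Partition Functions}
Our objective is the reciprocal of an Ising partition function. Ruozzi \cite{Ruozzi} proved that the Bethe approximation bounds such functions from below, and Dembo and Montanari \cite{DM} proved that it has the right exponential rate on locally tree-like graphs. Csikv\'ari \cite{Csikvari} used switchings between two copies of a graph to show that the infinite tree is extremal among regular graphs. These results identify the exponential rate in our Theorem~\ref{thm:value}, and the upper bound on the probability there can also be deduced from \cite{Ruozzi}. Exponential rates do not detect a few vertices of the wrong degree, which are the main difficulty here.

\subsubsection{Borrowed Techniques}
We use the messages of the cavity method \cite{MM}, a vertex removal argument in the spirit of \cite{ASS}, and the loop series \cite{CC}, whose positivity was observed in \cite{SWW}. Our first moment calculation draws on the matrix norm formulation of \cite{GSVY} and on the description of two-spin models by a maximum over a circle \cite{BBC,BRW}. The counterexample exploits the fact that dense regular graphs of odd order have many triangles \cite{CJK}.

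\subsection{Our Contributions}

In the first two items, $\beta>0$ and $\theta\in[0,1]\setminus\{1/2\}$ are fixed.
\begin{itemize}
\item For $N\ge N_0(\beta,\theta)$ and every number of edges, each optimal simple graph is near-regular. No condition is placed on the competing graphs. If the average degree is below $2$ or above a constant $K_0(\beta,\theta)$, this holds for every $N$ (Theorem~\ref{thm:main}).
\item For a fixed integer average degree $K\ge2$, the optimal probability is $(1-o(1))T_K^{-N}$ with an explicit $T_K$, and optimal graphs are $K$-regular with diverging girth. This also holds among connected graphs (Theorem~\ref{thm:value}).
\item For $\theta$ near $1/2$ and $\beta$ of order $1/N$, there are arbitrarily large instances in which regular graphs exist and none is optimal (Theorem~\ref{thm:counter}).
\end{itemize}

\subsection{Notation}

A graph $G$ has $N$ vertices, $M$ edges, neighborhoods $\mathcal N_u$, degrees $d_u$, minimum degree $\delta$ and maximum degree $\Delta$. It is \emph{near-regular} if $\Delta-\delta\le1$, which means regular when $2M/N$ is an integer. Multigraphs may have loops and parallel edges, and a loop contributes two to the degree. We write $A+e$ and $A-e$ for adding and removing an element, and omit the braces around singletons.

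\subsection{Organization}

Section~\ref{sec:setup} describes the model. Section~\ref{sec:any} gives rewiring arguments valid at every size, and Section~\ref{sec:local} studies large networks locally. Section~\ref{sec:integer} proves sharp bounds near integer connectivity. The three theorems are in Section~\ref{sec:design}, and Section~\ref{sec:conclusions} lists what remains open.

\section{Problem Setup}\label{sec:setup}

Agent $u$ chooses $a_u\in\{0,1\}$ and receives
$U_u(a)=a_u\sum_{w\in\mathcal N_u}(a_w-\theta)$.
The pairwise game has both $(0,0)$ and $(1,1)$ as equilibria exactly when $\theta\in[0,1]$. Under LLL, a uniformly chosen agent selects its action with probability proportional to $e^{\beta U_u}$. The stationary law $\mu_G(\cdot\mid\beta)$ is proportional to $e^{\beta\Phi}$, where \cite{Blume,WAV}
\[
\Phi(a)=\sum_{uw\in E(G)}\big(a_ua_w+\theta(1-a_u-a_w)\big).
\]
The risk-dominant profile $a^\star$ is all ones for $\theta<1/2$ and all zeros for $\theta>1/2$. At $\theta=1/2$ either may be taken. A simple graph is \emph{optimal} if it maximizes $\mu_G(a^\star\mid\beta)$ among all simple graphs with the same $N$ and $M$.

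\subsection{Ising reparameterization}

Exchanging the actions replaces $\theta$ by $1-\theta$, so assume $\theta\le1/2$. Put $s=2a-1$, $J=\beta/4$, $h=\beta(1-2\theta)/4$, and
\[
W(s,s')\Equaldef e^{J(ss'-1)+h(s+s'-2)},\quad
W=\begin{pmatrix}1&p\\p&q\end{pmatrix},
\]
where the indices are ordered $+,-$, and $p=e^{-2J-2h}$, $q=e^{-4h}=p^2e^{4J}$. Then
\[
\frac1{\mu_G(a^\star\mid\beta)}=Z(G)\Equaldef\sum_s\prod_{uw\in E(G)}W(s_u,s_w).
\]
This is a ferromagnetic Ising model with field $hd_u$ at $u$. The correlation inequalities that we use are stated in Lemma~\ref{lem:corr} of Appendix~\ref{app:aux}. The definition of $Z$ extends to multigraphs. A \emph{minimizer} is a multigraph with the least $Z$ for its $N$ and $M$.

Except in Theorem~\ref{thm:counter}, we fix $\beta>0$ and $\theta\in[0,1/2)$, and constants may depend on them. Thus $0<h\le J$ and $p\le q<1$. Define
\[
F(R)\Equaldef\frac{p+qR}{1+pR},\qquad f(Y)\Equaldef-\tfrac12\log F(e^{-2Y}).
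\]
Both functions are increasing, $F(1)<1$, and $f<J+h$. Since $f(0)>0$ and
$f'(Y)=\sinh 2J/(\cosh2J+\cosh2(Y+h))$ decreases on $[0,\infty)$,
\begin{equation}\label{eq:concave}
f(cY)>cf(Y),\qquad 0\le c<1,\ Y\ge0 .
\end{equation}

\section{Rewiring Networks of Any Size}\label{sec:any}

\begin{lemma}\label{lem:degree}
Let $G$ minimize $Z$, for given $N$ and $M$, among multigraphs, simple graphs, or connected simple graphs.

(a) $\Delta$ is bounded by a function of $\delta$.

(b) In the last two classes, there is a constant $K_0$ such that $G$ is near-regular or $\Delta\le K_0$.
\end{lemma}

\begin{IEEEproof}
Suppose $d_u=\Delta\ge\delta+2$ and $d_v=\delta$. Form $G'$ by replacing an edge $uw$ with $vw$. For simple graphs we require $w\notin\mathcal N_v+v$. For connected graphs we also avoid the first edge of a fixed shortest path from $u$ to $v$. At least $\Delta-\delta-1$ half-edges at $u$ remain admissible. Let $\psi(s)=W(-,s)/W(+,s)=e^{-2h-2Js}$.

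(a) We have $Z(G')/Z(G)=\E[W(s_v,s_w)/W(s_u,s_w)]$. The integrand is at most $1/p$, and $\Prob(s_u=-)\le e^{-2h\Delta}\Prob(s_u=+)$. With a superscript $+$ denoting conditioning on $s_u=+$, minimality gives
\[
0\le\E^+\big[\mathbf 1_{\{s_v=-\}}(\psi(s_w)-1)\big]+e^{-2h\Delta}/p .
\]
Flipping $s_v$ shows that $\Prob^+(s_v=-)\ge p^\delta/2$. Lemma~\ref{lem:corr}(a), applied in $G-uw$, gives $\E^+\psi(s_w)\le F(1)$. At most $d_w$ edges join $u$ to $w$, so by Lemma~\ref{lem:corr}(c) the sum of $\Cov^+(s_v,s_w)$ over the half-edges at $u$ is at most $1/h$. Choosing the smallest admissible term yields
\[
\frac{p^{\delta+1}}2\big(1-F(1)\big)\le\frac1{h(\Delta-\delta-1)}+e^{-2h\Delta},
\]
which bounds $\Delta$.

(b) Let $A=\mathcal N_u\setminus\{v,w\}$ and $B=\mathcal N_v\setminus\{u\}$, so that $|A|>|B|$ and $|B|\le\delta$. Put $\Psi(S)=\E[\prod_{i\in S}\psi(s_i)\mid s_u=s_v=+]$. Only configurations with $s_u\ne s_v$ change weight, so $Z(G)-Z(G')$ is a positive multiple of
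\begin{equation}\label{eq:dense}
\Psi(B)-\Psi(B+w)-\Psi(A)+\Psi(A+w).
\end{equation}
Tilting by $\prod_{i\in S}\psi(s_i)$ leaves all fields at least $h\delta-2J$. For large $\delta$ and $i\notin S$, Lemma~\ref{lem:corr}(a) therefore gives
\[
p\le\Psi(S+i)/\Psi(S)\le p(1+\varepsilon)<1,\quad\varepsilon=e^{8J-2h\delta}.
\]
Hence \eqref{eq:dense} is at least
\[
p^{|B|}\big[1-p(1+\varepsilon)-p(1-p)(1+\varepsilon)^{\delta+1}\big].
\]
The bracket tends to $(1-p)^2>0$ as $\delta\to\infty$. So $\delta$ is bounded, and (a) bounds $\Delta$.
\end{IEEEproof}

\begin{lemma}\label{lem:leaf}
In a minimizer or an optimal graph, each component with a vertex of degree at most one is a path.
\end{lemma}

\begin{IEEEproof}
Otherwise a pendant path of length $L\ge1$ joins a leaf $v$ to a vertex $u$ of degree at least three. Move another half-edge from $u$ to $v$. To compare the weights, delete the path except for $u$, and give the moved half-edge its own endpoint $z$. The decrease of $Z$ is a positive multiple of $W^L(+,-)\,\E[s_us_z]$, computed in this auxiliary graph. Both $u$ and $z$ have positive fields there, so $\E[s_us_z]\ge\E s_u\,\E s_z>0$.
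\end{IEEEproof}

\section{Local Structure of Large Networks}\label{sec:local}

In this section, $(G_n)$ is a sequence of multigraphs with uniformly bounded degrees and $N\to\infty$. We assume that it is \emph{asymptotically minimizing}: $Z(G_n)$ is within a factor $1+o(1)$ of the value of a minimizer with the same $N$ and $M$.

\subsection{Profiles}

Let $\partial$ be the set of half-edges at $u$, numbered arbitrarily. Split $u$ into $d_u$ leaves. For $A\subseteq\partial$, let $\rho(A)$ be the total weight of the configurations in which exactly the leaves in $A$ have spin $-$, normalized so that $\rho(\emptyset)=1$. We call $\rho$ the \emph{profile} of $u$. Its values lie in $[p^{d_u},p^{-d_u}]$, and by Lemma~\ref{lem:corr}(b) the function $g\Equaldef-\frac12\log\rho$ is submodular.

Let $e\in\partial$ lead to $w$. The \emph{triple} $(\alpha,\gamma,\omega)$ of $e$ consists of the weights in $G-e$ of $(s_u,s_w)=(-,+)$, $(+,-)$ and $(-,-)$, relative to $(+,+)$. For a loop, $\alpha=\gamma=0$. All other entries of triples are bounded away from zero. Lemma~\ref{lem:corr} gives $\alpha,\gamma\le1$ and $\omega\ge\alpha\gamma$. Moreover, $\rho(e)=F(\gamma)$ and
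\begin{equation}\label{eq:triple}
\rho(\partial-e)=\frac{\alpha+p\omega}{1+p\gamma},\qquad
\rho(\partial)=\frac{p\alpha+q\omega}{1+p\gamma}.
\end{equation}
If $e$ is not a loop, define $\nu(A,\sigma)$ for $A\subseteq\partial-e$ in the same way as $\rho(A)$, but in $G-e$, with $s_w=\sigma$ and with $\nu(\emptyset,+)=1$. It is log-supermodular, and
\begin{equation}\label{eq:nu}
(1+p\gamma)\begin{pmatrix}\rho(A)\\\rho(A+e)\end{pmatrix}
=W\begin{pmatrix}\nu(A,+)\\\nu(A,-)\end{pmatrix}.
\end{equation}

Profiles range over a compact space, with one box for each degree. Fix a countable base for it, and pass to a subsequence along which the number of vertices with profile in each basic set is bounded or tends to infinity. All conclusions in this section refer to that subsequence. A point is an \emph{abundant profile} if this number tends to infinity for all its basic neighborhoods.

The abundant profiles form a closed set. By compactness, each neighborhood of this set contains the profiles of all but boundedly many vertices. In particular, all but boundedly many vertices have an \emph{abundant degree}, meaning the degree of an abundant profile.

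A \emph{limit vertex} is a sequence $u_n\in G_n$, along a further subsequence, for which the degree and the quantities above converge. Its profile need not be abundant. Further subsequences do not change the abundant profiles.

\begin{lemma}\label{lem:far}
Given vertices $u_n$ and an abundant profile $\rho'$, there are vertices $v_n$ with profiles tending to $\rho'$ such that the closed neighborhoods of $u_n$ and $v_n$ are disjoint and carry asymptotically independent spins.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:corr}(c), a spin has covariance above $\varepsilon$ with at most $1/(h\varepsilon)$ others. Requiring disjoint neighborhoods with all cross-covariances at most $\varepsilon$ thus excludes boundedly many choices of $v_n$. Let $\varepsilon\to0$ slowly, and apply Lemma~\ref{lem:corr}(d) and inclusion--exclusion.
\end{IEEEproof}

A rewiring inside these neighborhoods multiplies $Z$ by the expectation of a bounded function of their spins. In the limit, we may therefore compute its effect as if $u_n$ and $v_n$ lay in disjoint copies of $G_n$.

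\subsection{Three necessary conditions}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\rho$ be the profile of a limit vertex and let $\rho'$ be abundant. For all $A\subseteq\partial$ and $B\subseteq\partial'$,
\begin{gather}
\rho(\partial)+\rho'(\partial')\le\rho(A)\rho'(B^c)+\rho(A^c)\rho'(B),\label{eq:exchange}\\
\big(g(A)-g'(B)\big)\big(g(A^c)-g'(B^c)\big)\le0.\label{eq:order}
\end{gather}
Moreover, $g'$ is additive.
\end{lemma}

\begin{IEEEproof}
Regroup the half-edges into vertices $A\cup B^c$ and $A^c\cup B$. The normalized partition function changes from $(1+\rho(\partial))(1+\rho'(\partial'))$ to $1+\rho(\partial)\rho'(\partial')$ plus the right side of \eqref{eq:exchange}. This proves \eqref{eq:exchange}, and log-supermodularity gives \eqref{eq:order}. Taking $\rho=\rho'$ and $A=B=\{e\}$ yields $g'(\partial')-g'(\partial'-e)\ge g'(e)$. By submodularity, every marginal increment of $e$ equals $g'(e)$.
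\end{IEEEproof}

Consider a half-edge $e$ of an abundant profile. Additivity and \eqref{eq:triple} give $(q-p^2)(\omega-\alpha\gamma)=0$, so $e$ is not a loop. Then \eqref{eq:nu} gives $\nu(A,+)=\rho(A)$ and $\nu(A,-)=\gamma\rho(A)$. Write $\alpha=e^{-2Y}$ and $\gamma=e^{-2Y'}$, and call $(Y,Y')$ an \emph{abundant edge}. The \emph{message} on $e$ is $g(e)=f(Y')>0$, and the \emph{cavity field} $Y$ is the sum of the other messages. We can represent the profile by vertices whose neighbors' profiles approach the abundant set. Hence $(Y',Y)$ is also an abundant edge.

\begin{lemma}[Switch and slide]\label{lem:switch}
Let $e$ be a half-edge of a limit vertex, with triple $(\alpha,\gamma,\omega)$.

(a) If $(Y,Y')$ is an abundant edge, $R=e^{-2Y}$ and $R'=e^{-2Y'}$, then
\begin{equation}\label{eq:switch}
\omega-R'\alpha-R\gamma+RR'\le0 .
\end{equation}

(b) If $e$ is not a loop, $z\in\partial-e$ and $U=\partial-e-z$, then
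\begin{equation}\label{eq:slide}
\alpha+\gamma\le\nu(U,+)+\nu(z,-).
\end{equation}
When $e$ belongs to an abundant profile and gives the abundant edge $(Y,Y')$, this says $Y'\ge Y-g(z)$.
\end{lemma}

\begin{IEEEproof}
For (a), replace $e=uw$ and the abundant edge $vw'$ by $uw'$ and $vw$. The product of the two edge weights decreases by $\frac14(q-p^2)(s_u-s_v)(s_w-s_{w'})$. Summing against the two triples gives \eqref{eq:switch}.

For (b), move $z$ from $u$ to $w$. The normalized partition function is $1+p(\alpha+\gamma)+q\omega$, and the move replaces $(\alpha,\gamma)$ by $(\nu(U,+),\nu(z,-))$ while keeping $\omega$. In the abundant case, \eqref{eq:slide} reads $(1-\rho(z))(\gamma-\rho(U))\le0$.
\end{IEEEproof}

We will use the following consequence. For any positive numbers with $\omega\ge\alpha\gamma$, inequality \eqref{eq:switch} implies
\begin{equation}\label{eq:sep}
\omega/\gamma\le R,\quad\text{or}\quad\omega/\alpha\le R'\ \text{and}\ \alpha\ge R.
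\end{equation}
Indeed, $(\alpha-R)(\gamma-R')\le0$. If $\alpha\le R$, then $\omega\le R\gamma+R'(\alpha-R)\le R\gamma$. Otherwise $\gamma\le R'$, and $\omega\le R'\alpha$ in the same way.

\subsection{Abundant degrees}

Let $k$ be the least abundant degree. If some abundant degree is positive, let $Y_0$ and $Y_1$ be the least and greatest abundant cavity fields. Put $R_i=e^{-2Y_i}$ and $x_i=f(Y_i)$. Then $x_0$ and $x_1$ are the least and greatest abundant messages.

\begin{lemma}\label{lem:abundant}
(a) Every abundant degree is $k$ or $k+1$.

(b) If one of them is positive, $(Y_1,Y_0)$ is an abundant edge.

(c) If $k\ge2$ and both degrees are abundant, then
\begin{gather*}
\tfrac{k-1}kY_1\le Y_0<Y_1,\qquad \tfrac{k-1}kx_1<x_0,\\
(k-1)x_0\le Y_0\le(k-1)x_1 .
\end{gather*}
\end{lemma}

\begin{IEEEproof}
(a) We may assume that there is an abundant edge. Apply \eqref{eq:order} with $g(A)=Y_1$, $|A^c|=1$, and $B=\partial'$ at an abundant profile of degree $k$. This gives $Y_1\le kx_1$, so $x_1\le f(kx_1)$. Suppose an abundant profile has degree at least $k+2$ and least message $x$. Lemma~\ref{lem:switch}(b), applied to the half-edge carrying $x$, gives $x\ge f(kx)$. By \eqref{eq:concave}, $f(kx)/x$ is strictly decreasing, so $x\ge x_1$. Then $Y_1\ge(k+1)x_1$, a contradiction.

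(b) Take abundant edges $(Y_1,Y)$ and $(Y',Y_0)$. By \eqref{eq:switch}, $(R_1-e^{-2Y'})(e^{-2Y}-R_0)\le0$. Both factors are nonpositive, so one vanishes.

(c) Clearly $Y_0\ge(k-1)x_0>0$. Also $Y_0<Y_1$, since otherwise all messages would be equal and the two degrees would give different cavity fields. By \eqref{eq:concave}, $Y_1/x_1>Y_0/x_0$. Thus $Y_1$ is a sum of more messages than $Y_0$, namely $k$ against $k-1$, and $Y_0\le(k-1)x_1$. Apply Lemma~\ref{lem:switch}(b) to $(Y_1,Y_0)$, with $z$ carrying the least of these $k$ messages. We obtain $Y_0\ge\frac{k-1}kY_1$, and \eqref{eq:concave} gives the bound on $x_0$.
\end{IEEEproof}

By (b), some abundant profile has a half-edge with message $x_1$ and cavity field $Y_0$. Put $R_*=e^{-2(Y_0+x_1)}=R_0F(R_1)$. Taking $B=\partial'$ at this profile in \eqref{eq:exchange} shows that every half-edge of every limit vertex satisfies
\begin{equation}\label{eq:move}
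\rho(\partial-e)-\rho(\partial)\ge R_*\big(1-\rho(e)\big).
\end{equation}

\begin{lemma}\label{lem:simple}
Suppose some abundant degree is positive. Then every triple at a limit vertex has $\alpha,\gamma\ge R_*$, and $G_n$ is simple for large $n$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:triple}, inequality \eqref{eq:move} reads
\[
(1-p)(R_*-\alpha)+(q-p)(\omega-R_*\gamma)\le0 .
\]
Since $q\ge p$ and $\omega\ge\alpha\gamma$, we get $(R_*-\alpha)(1-p-(q-p)\gamma)\le0$. The second factor is at least $1-q>0$, so $\alpha\ge R_*$. This excludes loops, and the opposite half-edge gives $\gamma\ge R_*$.

If $e$ has a parallel edge, then $\omega\ge e^{4J}\alpha\gamma$. By \eqref{eq:sep} with $(R,R')=(R_1,R_0)$, one of $\omega/\alpha$ and $\omega/\gamma$ is at most $R_0$. Hence $e^{4J}R_*\le R_0$, that is, $x_1\ge2J$. This contradicts $f<J+h\le2J$.
\end{IEEEproof}

\subsection{Exceptional vertices}

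A bounded number of vertices could still have other degrees. They may lie on short cycles, so their messages need not add. The next lemma combines the three necessary conditions in a way that allows arbitrary cycles.

\begin{lemma}\label{lem:key}
Suppose $k\ge2$ and $k+1$ are both abundant. At a limit vertex of degree at least $k+2$, every triple satisfies $\omega/\alpha\le R_1^{1-1/k}$.
\end{lemma}

\begin{IEEEproof}
Fix the half-edge $e$ and use \eqref{eq:sep} with $(R_1,R_0)$. If $\omega/\alpha\le R_0$, Lemma~\ref{lem:abundant}(c) gives the claim. Otherwise $\alpha\le\omega/\gamma\le R_1$. Subtracting $(R_0-R_1)(R_1-\alpha)\ge0$ from \eqref{eq:switch} then gives
\[
\omega-R_1(\alpha+\gamma)+R_1^2\le0 .
\]
Choose $z\in\partial-e$ to minimize $t=\nu(\partial-e-z,+)/\alpha$. Put $U=\partial-e-z$, $\alpha'=\nu(U,+)$ and $\gamma'=\nu(z,-)$. By \eqref{eq:slide}, the last display also holds with $(\alpha',\gamma')$ in place of $(\alpha,\gamma)$. Since $\omega\ge\alpha'\gamma'$, the alternative \eqref{eq:sep} leaves two cases.

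\emph{Case 1: $\omega/\alpha'\le R_1\le\alpha'$.} By log-supermodularity and the choice of $z$, adding any one element of $U$ to a set multiplies $\nu(\cdot,+)$ by at most $1/t$. Thus $R_1\le\alpha'\le t^{-|U|}$. As $|U|\ge k$ and $R_1<1$, we have $t\le R_1^{-1/k}$. Therefore $\omega/\alpha=t\omega/\alpha'\le R_1^{1-1/k}$.

\emph{Case 2: $\omega/\gamma'\le R_1$.} We show that this is impossible. Log-supermodularity gives $\nu(U,\sigma)\le R_1\nu(\emptyset,\sigma)$ for both signs. By \eqref{eq:nu}, $\rho(U)\le R_1$ and $\rho(U+e)\le R_1\rho(e)$.

For $z\notin A$, put $D(A)=\rho(A)-\rho(A+z)$. Inequality \eqref{eq:move} for $z$ says that $D(U+e)\ge R_*D(\emptyset)>0$. The ratio $D(A)/\rho(A)$ is nonincreasing in $A$, so
\[
D(U)\le R_1D(\emptyset),\qquad D(e)\ge D(U+e)/R_1 .
\]
Inverting $W$ in \eqref{eq:nu} turns \eqref{eq:slide} into
\[
D(e)+pD(U+e)\le pD(\emptyset)+qD(U).
\]
Together these give $R_*(1/R_1+p)\le p+qR_1$, or $R_*\le R_1F(R_1)$. But $R_*=R_0F(R_1)$ and $R_0>R_1$.
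\end{IEEEproof}

\begin{proposition}\label{prop:two}
Suppose the $G_n$ are minimizers, and $k\ge2$ and $k+1$ are both abundant. Then all degrees of $G_n$ are $k$ or $k+1$ for large $n$.
\end{proposition}

\begin{IEEEproof}
Suppose a limit vertex has degree at least $k+2$. By \eqref{eq:triple}, $\rho(\partial)/\rho(\partial-e)=F(\omega/\alpha)$. Lemma~\ref{lem:key} and \eqref{eq:concave} give, for every $e$,
\[
g(\partial)-g(\partial-e)\ge f\big(\tfrac{k-1}kY_1\big)>\tfrac{k-1}kx_1 .
\]
By submodularity, all marginal increments of $g$ obey this bound. For $|A|=k$ we obtain $g(A)>(k-1)x_1\ge Y_0$ and $g(A^c)>2\frac{k-1}kx_1\ge x_1$. This contradicts \eqref{eq:order} at the abundant profile with $g'(B)=Y_0$ and $g'(B^c)=x_1$.

Now suppose a limit vertex has degree at most $k-1$. Choose $A$ with $|A|\le1$ and $|A^c|\le k-2$. We claim that
\begin{equation}\label{eq:low}
g(A)<2x_0,\qquad g(A^c)<(k-1)x_0 .
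\end{equation}
This contradicts \eqref{eq:order} with $|B|=2$ at an abundant profile of degree $k+1$.

For $k\ge3$, Lemma~\ref{lem:simple}, \eqref{eq:concave} and Lemma~\ref{lem:abundant}(c) give
\begin{align*}
g(e)&\le f(Y_0+x_1)<x_0(1+x_1/Y_0)\\
&<x_0\Big(1+\frac k{(k-1)^2}\Big)<\frac{k-1}{k-2}\,x_0 ,
\end{align*}
and subadditivity yields \eqref{eq:low}. For $k=2$, the vertex is the end of a path component by Lemma~\ref{lem:leaf}. Thus $g(\partial)$ is a limit of iterates of $f$ started at $0$. These are at most $x_0$, because $f(x_0)\le f(Y_0)=x_0$. Again \eqref{eq:low} follows.
\end{IEEEproof}

\section{Sharp Bounds Near Integer Connectivity}\label{sec:integer}

The case of a single abundant degree needs a global comparison. Fix an integer $K\ge2$. Let $\bar x$ be the unique positive solution of $\bar x=f((K-1)\bar x)$, and put $\bar Y=(K-1)\bar x$. Choose $\phi_+,\phi_-\in\mathbb R^2$ with Gram matrix $W$, and define
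\begin{gather*}
\phi(Y)\Equaldef\frac{e^Y\phi_++e^{-Y}\phi_-}{2\cosh Y},\qquad
\mathbf n\Equaldef\frac{\phi(\bar Y)}{\|\phi(\bar Y)\|},\\
c_\pm\Equaldef\langle\phi_\pm,\mathbf n\rangle,\qquad T_d\Equaldef c_+^d+c_-^d .
\end{gather*}
In particular, with $\bar R=e^{-2\bar Y}$,
\begin{equation}\label{eq:T}
T_K=\frac{(1+p\bar R)^K+(p+q\bar R)^K}{(1+2p\bar R+q\bar R^2)^{K/2}} .
\end{equation}
The quantity $\langle\phi(Y),\phi(Y')\rangle$ is the mean of $W$ over independent spins with means $\tanh Y$ and $\tanh Y'$. It is strictly increasing in $Y,Y'\ge0$, because all coefficients in
\begin{multline}\label{eq:W}
4W(s,s')=(1+2p+q)+(1-q)(s+s')\\+(1-2p+q)ss'
\end{multline}
are positive. Since $c_-/c_+=e^{-2\bar x}$, we have $\langle\phi(d\bar x),\mathbf n\rangle=T_{d+1}/T_d$. Hence
\[
\kappa_-\Equaldef\frac{T_K}{T_{K-1}}=\|\phi(\bar Y)\|<\kappa_+\Equaldef\frac{T_{K+1}}{T_K}<1 .
\]

\begin{proposition}\label{prop:lower}
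For every $\kappa\in[\kappa_-,\kappa_+]$ and every multigraph,
\[
\Lambda_\kappa(G)\Equaldef\log\frac{Z(G)}{T_K^N\,\kappa^{2M-KN}}\ge0 .
\]
If multigraphs $G_n$ have bounded degrees and $\Lambda_\kappa(G_n)\to0$, then they are near-regular for large $n$.
\end{proposition}

\begin{IEEEproof}
For the inequality, we may assume $\kappa_-<\kappa<\kappa_+$ by continuity. Let $G_n$ minimize $\Lambda_\kappa$ among all multigraphs on $n$ vertices, with value $\lambda_n$. Since $Z\ge1$ and $\kappa<1$, comparison with the empty graph shows that $G_n$ exists and has $O(n)$ edges. It is a minimizer, so Lemma~\ref{lem:degree}(a) bounds its degrees. Section~\ref{sec:local} thus applies to any subsequence.

Suppose some abundant degree exceeds $K$. All abundant degrees are then at least $K$, so $x_0\ge f((K-1)x_0)$ and $x_0\ge\bar x$. Hence $\bar Y\le Y_0\le Y_1$ and $Y_1\ge K\bar x$. By Lemma~\ref{lem:far}, take two asymptotically independent edges of type $(Y_1,Y_0)$. Delete them and join their $Y_0$ ends. In the limit, $Z$ is divided by
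\[
\frac{\langle\phi(Y_1),\phi(Y_0)\rangle^2}{\|\phi(Y_0)\|^2}\ge\langle\phi(Y_1),\mathbf n\rangle^2\ge\kappa_+^2>\kappa^2 .
\]
The first inequality holds because the direction of $\phi(Y_0)$ lies between $\mathbf n$ and that of $\phi(Y_1)$. Thus $\Lambda_\kappa$ decreases, which is impossible.

Suppose some abundant degree is below $K$. All abundant degrees are then at most $K$, so all abundant messages are at most $\bar x$. A profile of degree below $K$ has $g(\partial)\le\bar Y$. Joining two asymptotically independent representatives multiplies $Z$ by at most $\kappa_-^2+o(1)<\kappa^2$, which is again impossible.

So $K$ is the only abundant degree, and the same comparisons show that all abundant messages equal $\bar x$. Delete two asymptotically independent representatives. A profile is, up to normalization, the image under $W^{\otimes K}$ of the law of the neighboring spins after deletion. Since $W$ is invertible, these $2K$ spins are asymptotically independent with mean $\tanh\bar Y$. Restoring the two vertices multiplies $Z$ by $\kappa_-^{2K}T_K^2+o(1)$, while matching the neighbors by $K$ edges multiplies it by $\kappa_-^{2K}+o(1)$. The two resulting graphs have the same $2M-KN$.

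Since the subsequence was arbitrary, $\lambda_{n-2}\le\lambda_n+o(1)$, and so $\lambda_n\ge-o(n)$. For $L$ disjoint copies of any $G$ we get $L\Lambda_\kappa(G)\ge\lambda_{LN}\ge-o(L)$. This proves the inequality.

For the last assertion, suppose that a subsequence is not near-regular. Take $L_n\to\infty$ with $L_n\Lambda_\kappa(G_n)\to0$. By the inequality, the unions of $L_n$ copies of $G_n$ are asymptotically minimizing. Every degree that occurs in them occurs at least $L_n$ times, contradicting Lemma~\ref{lem:abundant}(a).
\end{IEEEproof}

\begin{proposition}\label{prop:upper}
(a) Fix an integer $j$. Let $\kappa=\kappa_+$ if $j\ge0$ and $\kappa=\kappa_-$ otherwise. As $N\to\infty$ with $KN+j$ even, there are simple graphs with $2M=KN+j$ and $\Lambda_\kappa\to0$. For $j=0$ they can be taken connected.

(b) A $K$-regular graph with a cycle of length $\ell$ has $Z\ge T_K^N(1+f'(\bar Y)^\ell)$.
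\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\section{Optimal Network Design}\label{sec:design}

\subsection{Exact optimality at fixed rationality}

\begin{theorem}\label{thm:main}
Let $\beta>0$ and $\theta\in[0,1]\setminus\{1/2\}$. There is $N_0=N_0(\beta,\theta)$ such that, for all $N\ge N_0$ and all $0\le M\le\binom N2$, every maximizer of $\mu_G(a^\star\mid\beta)$ among simple graphs with $N$ vertices and $M$ edges is near-regular. If $M<N$ or $2M/N>K_0(\beta,\theta)$, this holds for every $N$.
\end{theorem}

\begin{IEEEproof}
The case $2M/N>K_0$ is Lemma~\ref{lem:degree}(b).

Let $M<N$ and let $G$ be optimal. Let $C$ be the union of its components of minimum degree at least two, with $c$ vertices and $c+m$ edges. By Lemma~\ref{lem:leaf}, the rest consists of $N-M+m\ge m+1$ paths. Suppose $c>0$. Proposition~\ref{prop:lower} with $K=2$ gives $Z(C)\ge T_2^c\kappa_-^{2m}$. Delete $C$, join paths end to end with $m$ edges, and lengthen one path by $c$ vertices.

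The end of a path has mean spin $\tanh Y$ with $0\le Y<\bar x$, since $Y$ is an iterate of $f$ started at $0$. Each join therefore multiplies $Z$ by less than $\|\phi(\bar x)\|^2=\kappa_-^2$. Each new vertex multiplies it by less than $2\langle\phi(\bar x),\phi(0)\rangle=\kappa_-T_1=T_2$. This contradicts optimality, so $G$ is a union of paths. If it had both an isolated vertex and a vertex with two half-edges $e,z$, moving $z$ to the isolated vertex would decrease $Z$ by a positive multiple of $(1-\rho(e))(1-\rho(z))$. Hence $G$ is near-regular.

Finally, suppose there are optimal graphs $G_n$ that are not near-regular, with $M\ge N\to\infty$. By Lemma~\ref{lem:degree}(b), $M/N$ is bounded. Minimizers with the same $N$ and $M$ have bounded degrees by Lemma~\ref{lem:degree}(a), and along a subsequence they are simple by Lemma~\ref{lem:simple}. Along that subsequence, the $G_n$ are themselves minimizers.

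Apply Section~\ref{sec:local} to them. Since $M\ge N$, the least abundant degree $k$ is at least two. If $k+1$ is also abundant, Proposition~\ref{prop:two} gives a contradiction. Otherwise $j=2M-kN$ is bounded, and we may take it constant. With $K=k$, Propositions~\ref{prop:lower} and~\ref{prop:upper}(a) give $\Lambda_\kappa(G_n)\to0$. By Proposition~\ref{prop:lower}, $G_n$ is near-regular for large $n$, a contradiction.
\end{IEEEproof}

\subsection{The optimal probability and the role of cycles}

\begin{theorem}\label{thm:value}
Let $\beta>0$ and $\theta\in[0,1]\setminus\{1/2\}$, and fix an integer $K\ge2$. Every graph with $M=KN/2$ has $\mu_G(a^\star\mid\beta)\le T_K^{-N}$, where $T_K$ is given by \eqref{eq:T}. Let $G_N$ be a maximizer among all such simple graphs, or among the connected ones. As $N\to\infty$ with $KN$ even,
\[
\mu_{G_N}(a^\star\mid\beta)=(1-o(1))\,T_K^{-N},
\]
$G_N$ is eventually $K$-regular, and its girth tends to infinity.
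\end{theorem}

\begin{IEEEproof}
Proposition~\ref{prop:lower} gives the bound, and Proposition~\ref{prop:upper}(a) gives $\Lambda_\kappa(G_N)\to0$ in both classes. The degrees are bounded by Lemma~\ref{lem:degree}(a), so Proposition~\ref{prop:lower} gives regularity. Proposition~\ref{prop:upper}(b) then excludes cycles of bounded length.
\end{IEEEproof}

\begin{remark}
By the Cauchy--Schwarz inequality, $T_K<1+e^{-\beta K|1-2\theta|/2}$. The optimal probability thus exceeds the guarantee of \cite[Thm.~7]{WAV} by a factor exponential in $N$. Also, the degree sequence alone does not determine optimality, since each short cycle costs a constant factor.
\end{remark}

\subsection{The threshold must depend on the rationality}

For even $n$, let $B_n$ be the complete bipartite graph with parts of sizes $n$ and $n+1$, minus a matching of $n/2$ edges. It is connected, its average degree is $n$, and it has vertices of degrees $n-1$ and $n+1$.

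\begin{theorem}\label{thm:counter}
There is an absolute constant $\tau>0$ with the following property. If $|1-2\theta|\le\tau^2$, $n$ is even and sufficiently large, and $\beta=4\tau/n$, then
\[
\mu_{B_n}(a^\star\mid\beta)>\mu_G(a^\star\mid\beta)
\]
for every $n$-regular simple graph $G$ on $2n+1$ vertices.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:counter}.
\end{IEEEproof}

\begin{remark}
This answers negatively the question following \cite[Thm.~7]{WAV}. For fixed $\theta\ne1/2$, all graphs in Theorem~\ref{thm:counter} satisfy the two degree conditions of \cite[Thm.~8]{WAV}. That statement therefore fails if one size threshold is meant to serve all $\beta$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusions}

For a stag hunt with a strictly risk-dominant equilibrium and any fixed rationality, an even distribution of links is necessary for optimality in all sufficiently large networks. At a fixed integer average degree of at least two, the designer must also avoid short cycles. When the rationality is of order $1/N$ and $\theta$ is near $1/2$, avoiding triangles can matter more than equalizing degrees.

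Several cases remain open. Our compactness argument gives no explicit $N_0$, and Theorems~\ref{thm:main} and~\ref{thm:value} do not cover $\theta=1/2$ or $\theta\notin[0,1]$. We have treated the restriction to connected graphs only for integer average degree. It would also be useful to know for which $\theta$ the threshold can be taken independent of $\beta$.

\appendices

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}\label{lem:corr}
Consider a finite Ising model with nonnegative couplings and fields $h_v\ge0$.

(a) $\Prob(s_v=-)\le e^{-2h_v}\Prob(s_v=+)$.

(b) Increasing functions have nonnegative covariance, and all marginal laws are log-supermodular.

(c) $\sum_wh_w\Cov(s_v,s_w)\le1$ for each $v$.

(d) If $I_S$ is the indicator that all spins in $S$ equal $+$, then
$0\le\Cov(I_S,I_T)\le\frac14\sum_{v\in S,w\in T}\Cov(s_v,s_w)$.
\end{lemma}

Part (a) is the first Griffiths inequality $\E s_v\ge0$ \cite{KS}, applied with the field at $v$ removed. Part (b) is in \cite{FKG,KR}. For (c), multiply all fields by $t\ge0$. By the GHS inequality \cite{GHS}, $\E s_v$ is concave in $t$. It vanishes at $t=0$, so its derivative at $t=1$ is at most $1$. Part (d), which goes back to \cite{Lebowitz}, follows from (b) because $I_S$ and $\frac12\sum_{v\in S}s_v-I_S$ are increasing. Conditioning spins to be $+$ preserves the hypotheses.

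\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\emph{Loop series.} Let $\mathbf n^\perp$ be a unit vector orthogonal to $\mathbf n$, and put $y_\pm=\langle\phi_\pm,\mathbf n^\perp\rangle/c_\pm$, with the sign chosen so that $y_->0$. Then $W(s,s')=c_sc_{s'}(1+y_sy_{s'})$. Expanding over edge sets $\mathcal F$ gives
\[
Z(G)=\prod_vT_{d_v}\sum_{\mathcal F}w(\mathcal F),\quad
w(\mathcal F)=\prod_vt_{d_v}\big(d_{\mathcal F}(v)\big),
\]
where $t_d(i)=(c_+^dy_+^i+c_-^dy_-^i)/T_d$.

The vector $c_+^{K-1}\phi_++c_-^{K-1}\phi_-$ is parallel to $\mathbf n$, so $t_K(1)=0$. As $c_+>c_-$, it follows that $-y_-<y_+<0$ and that all $t_K(i)$ are nonnegative. Also,
\begin{align*}
\lambda\Equaldef t_K(2)&=-y_+y_-=1-\frac p{c_+c_-}\\
&=\frac{\bar R(q-p^2)}{(1+p\bar R)(p+q\bar R)}=f'(\bar Y).
\end{align*}
Keeping only the empty set and one cycle proves (b). Note that $\lambda<f(\bar Y)/\bar Y=1/(K-1)$.

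\emph{A maximum on the circle.} Put
\[
P_d(a,b)=\sum_{i=0}^d\binom di|t_d(i)|\,a^{d-i}b^i .
\]
For $\xi=\mathbf n\cos\vartheta+\mathbf n^\perp\sin\vartheta$, we have
$T_KP_K(\cos\vartheta,\sin\vartheta)=\sum_s\langle\phi_s,\xi\rangle^K$.

Let a unit vector $\xi$ maximize the $\ell^K$ norm of $(\langle\phi_s,\xi\rangle)_s$, and let $(v_+,v_-)$ be the H\"older dual of that vector. By duality, $v$ maximizes $v_+^2+2pv_+v_-+qv_-^2$ on the unit sphere of $\ell^{K/(K-1)}$, and $\xi$ is parallel to $v_+\phi_++v_-\phi_-$. Since $p>0$ and $q<1$, we have $v_+\ge v_-\ge0$ up to a common sign. Then $R=v_-/v_+\in[0,1]$ solves $R=F(R)^{K-1}$. Thus $R=\bar R$ and $\xi=\pm\mathbf n$.

Near $\vartheta=0$ we have $P_K=1-\frac K2(1-(K-1)\lambda)\vartheta^2+O(\vartheta^3)$, so the maximum is nondegenerate. Hence $|P_K(\cos\vartheta,\sin\vartheta)|\le1-2c\sin^2\vartheta$ for some $c>0$. Because $t_K(1)=0$, there is $\zeta>1$ such that, for all $\vartheta$,
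\begin{equation}\label{eq:circle}
|P_K(\cos\vartheta,\sqrt\zeta\sin\vartheta)|\le1-c\sin^2\vartheta .
\end{equation}

\emph{A random graph.} Give $|j|$ special vertices degree $K+\operatorname{sign}(j)$ and the others degree $K$, so that $\prod_vT_{d_v}=T_K^N\kappa^j$. Pair the half-edges uniformly at random. A given set of $2r$ half-edges is paired within itself in $(2r-1)!!\,(2M-2r-1)!!$ pairings. For independent standard Gaussians $\xi_1,\xi_2$, it follows that
\[
\E\sum_{\mathcal F}\zeta^{|\mathcal F|}|w(\mathcal F)|
=\frac{\E\prod_vP_{d_v}(\xi_1,\sqrt\zeta\,\xi_2)}{(2M-1)!!}.
\]
In polar coordinates, the radial factor is $2^MM!/(2M-1)!!=O(\sqrt N)$. The angular factor is $O(1/\sqrt N)$ by \eqref{eq:circle}. So the expectation is at most a constant $C$.

The numbers $X_\ell$ of cycles of each fixed length $\ell\ge1$ converge jointly to independent Poisson variables with means $(K-1)^\ell/(2\ell)$ \cite{Bollobas}. Given $\varepsilon>0$, choose $\ell_0\ge2$ with
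\[
\sum_{\ell>\ell_0}\frac{((K-1)\lambda)^\ell}{2\ell}\le\frac\varepsilon2 .
\]
Let $\pi_0>0$ be the limiting probability that the girth exceeds $\ell_0$, and choose $\ell_1>\ell_0$ with $C\zeta^{-\ell_1}<\varepsilon\pi_0/4$. By Markov's inequality and asymptotic independence, with probability at least $\pi_0/2-o(1)$ the girth exceeds $\ell_0$ and $\sum_{\ell\le\ell_1}X_\ell\lambda^\ell\le\varepsilon$. The probability that $\sum_{|\mathcal F|>\ell_1}|w(\mathcal F)|>\varepsilon$ is below $\pi_0/4$.

If $w(\mathcal F)\ne0$, each nonspecial vertex touched by $\mathcal F$ has $\mathcal F$-degree at least two. A fixed shape with $b$ such vertices and $r$ edges has $O(N^{b-r})$ copies in expectation. Here $b<r$, unless the shape is a union of disjoint cycles avoiding the special vertices. So with probability $1-o(1)$, only those unions contribute among the sets with at most $\ell_1$ edges.

With probability bounded away from zero, the graph is therefore simple and $\sum_{\mathcal F}w(\mathcal F)\le e^\varepsilon+\varepsilon$. Letting $\varepsilon\to0$ and using Proposition~\ref{prop:lower} gives $\Lambda_\kappa\to0$. For $j=0$ and $K\ge3$, a random simple $K$-regular graph is connected with probability $1-o(1)$ \cite{BollobasBook}. For $K=2$, the cycle has $Z=T_2^N(1+\lambda^N)$. \hfill$\blacksquare$

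\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

Here $J=\tau/n$ and $h=\eta J$ with $0\le\eta\le\tau^2$. We take $\tau\le1/4$ and $n\ge1/\tau$. All implied constants are absolute.

\emph{Adding one edge.} Consider a simple graph with adjacency matrix $\mathbf A$ and degrees in $[n-3,n+3]$. Put $S_v=\sum_{w\in\mathcal N_v}s_w$, $m_v=\E s_v$ and $C_{uv}=\Cov(s_u,s_v)$. The conditional mean of $s_v$ given the other spins is $\Theta_v=\tanh(hd_v+JS_v)$. Since $JS_v-\Theta_v$ is increasing, Lemma~\ref{lem:corr}(b) gives $C\le I+J\mathbf AC$ entrywise. Hence $C\le\sum_{r\ge0}(J\mathbf A)^r$, and $S_v$ has variance $O(n)$. By Taylor's theorem,
\[
m_v=\tanh\Big(hd_v+J\sum_{w\in\mathcal N_v}m_w\Big)+O(J).
\]
Let $m\in[0,\eta]$ solve $m=\tanh(\tau(\eta+m))$. Subtracting and using $J(n+3)\le1/2$ gives $\max_v|m_v-m|=O(J)$.

Let $u\ne v$ be nonadjacent, with $b$ common neighbors. The matrix bound gives $C_{uv}\le J^2b+O(J\tau^2)$. On the other hand, $C_{uv}=\Cov(\Theta_u,\Theta_v)$, and the derivative of $\tanh$ is $1-O(\tau^2)$ on the relevant range. So Lemma~\ref{lem:corr}(b) gives
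\[
C_{uv}\ge(1-O(\tau^2))J^2\Cov(S_u,S_v)\ge(1-O(\tau^2))J^2b .
\]
Thus $\E s_us_v=m^2+J^2b+O(J\tau^2)$. Relative to the constant term, the other two coefficients in \eqref{eq:W} are $O(J\tau^2)$ and $J+O(J^2)$. Adding $uv$ therefore changes $\log Z$ by
\begin{equation}\label{eq:edit}
\log\E W(s_u,s_v)=\chi+J^3b+O(J^2\tau^2),
\end{equation}
where $\chi$ depends only on $n$, $\tau$ and $\eta$. The number of triangles increases by $b$.

\emph{Distance to $B_n$.} Let $G$ be $n$-regular on $2n+1$ vertices, with $t$ triangles. Write $e(S)$ for the number of edges inside $S$. Some neighborhood $A$ has $e(A)\le3t/(2n)$. Its complement $B$ has $n+1$ vertices. Counting degrees shows that $e(B)=e(A)+n/2$ and that $n+2e(A)$ edges between $A$ and $B$ are missing. So $G$ differs from a copy of $B_n$ in at most $4e(A)+2n$ edges.

For large $n$ we have $t\ge n^2/100$. Otherwise $e(B)\le0.52n$. The ends of each edge inside $B$ would then have at least $n-e(B)-1\ge n/3$ common neighbors in $A$, giving $t\ge n^2/6$. Consequently, the two graphs differ in at most $206\,t/n$ edges.

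At each vertex, pair as many edges to be deleted as possible with edges to be added. At most one is left over. This splits the difference into alternating trails. Performing the edits along one trail at a time keeps all degrees in $[n-3,n+3]$. Additions and deletions are equally numerous and $B_n$ has no triangles, so summing \eqref{eq:edit} gives
\begin{align*}
\log Z(G)-\log Z(B_n)&=J^3t+O(J^2\tau^2t/n)\\
&=J^3t\,(1+O(\tau)).
\end{align*}
This is positive when $\tau$ is a small enough absolute constant. \hfill$\blacksquare$

\end{document}
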